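# A necessary and sufficient condition on near-critical inertia in Popov's subgradient extragradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial Popov subgradient extragradient methods of Rehman et al. for pseudomonotone, Lipschitz-type equilibrium problems in Hilbert spaces. The inertial factors satisfy $0\le\alpha_k\le\bar\alpha<1$. Each stepsize parameter $\mu\in(0,2/3)$ has an explicit critical inertia $\alpha^*$, and we determine by how much it may be exceeded. A nonincreasing sequence $\{\alpha_k\}$ gives weak convergence on every admissible problem if and only if $\sum_k(\alpha_k-\alpha^*)_+^2<\infty$. More generally, call an interval $I$ of indices heavy if the excesses $(\alpha_k-\alpha^*)_+$ on $I$ add up to at least $1/|I|$. The methods converge if $\sum|I|^{-3}<\infty$ for every disjoint family of heavy intervals. When all $\alpha_k\ge\alpha^*$, this condition is also necessary: otherwise the iterates tend to infinity on some admissible problem in $\ell^2$.

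**MSC:** 47J25; 47H05; 65K15; 90C33

**Keywords:** Equilibrium problem; Pseudomonotone bifunction; Critical inertia; Weak convergence; Counterexample

## 1 Introduction

Throughout, $\mathcal K$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$, and $\mathcal F:\mathcal H\times\mathcal H\to\mathbb R$ satisfies $\mathcal F(x,x)=0$ on $\mathcal K$. The *equilibrium problem* [3] asks for $u^*\in\mathcal K$ with

$$\mathcal F(u^*,y)\ge0,\quad\forall y\in\mathcal K.\tag{EP}$$

We call the problem *admissible* if the following conditions hold.

- ($\mathcal F$1) The solution set $\mathrm{Sol}(\mathcal F,\mathcal K)$ is nonempty.
- ($\mathcal F$2) For $x,y\in\mathcal K$, $\mathcal F(x,y)\ge0$ implies $\mathcal F(y,x)\le0$.
- ($\mathcal F$3) There are $c_1,c_2>0$ such that, for $x,y\in\mathcal K$ and $z\in\mathcal H$,
$$\mathcal F(x,z)\le\mathcal F(x,y)+\mathcal F(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.$$
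- ($\mathcal F$4) For $y\in\mathcal K$, $\mathcal F(\cdot,y)$ is weakly sequentially upper semicontinuous on $\mathcal K$.
- ($\mathcal F$5) For $x\in\mathcal H$, $\mathcal F(x,\cdot)$ is convex and subdifferentiable on $\mathcal H$.

These are the hypotheses of [10], except that ($\mathcal F$3) is stated there for $z\in\mathcal K$. The stepsize rule involves points outside $\mathcal K$, and the form above keeps the stepsizes away from zero, a fact also used in [10]. Our counterexample has $\mathcal K=\mathcal H$, where the two forms agree.

Lyashko and Semenov [5] adapted Popov's method [9] to (EP). Malitsky and Semenov [6] gave a half-space variant for variational inequalities, and Yang [15] studied such a variant for (EP) with adaptive stepsizes. Rehman, Kumam, Argyros, Kumam and Shutaywi [10] added inertia with a *decreasing* sequence $\alpha_k\le\alpha$. Their stepsize rules depend on $\mu=(2-\sqrt2-\theta)\varrho$, and their convergence theorem requires

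$$\alpha<\sqrt5-2,\qquad \mu<\frac{1-4\alpha-\alpha^2}{2-\alpha+2\alpha^2+\alpha^3}.\tag{1.1}$$

Conditions of this kind go back to the bound $1/3$ of Alvarez and Attouch [1] for the inertial proximal method. More general sufficient conditions on variable inertia appear in [2, 7] and, for equilibrium problems, in [4, 12]. Sharp bounds on constant parameters of related one-evaluation methods were obtained recently in [11, 13]. To our knowledge, no necessary and sufficient condition on the inertial sequence is available for the methods of [10].

Even the best constant bound would not give one, because a decreasing sequence may approach that bound from above. This leads to the following question.

> *Exactly which decreasing inertial sequences make the methods of [10] converge on every admissible problem?*

For $0<\mu<2/3$, a range containing all values allowed in [10], put

$$r=\sqrt{\frac{\mu}{4-2\mu}}\in\Big(0,\frac12\Big),\qquad \alpha^*=\frac{1-2r}{3-2r},\qquad \varepsilon_k=(\alpha_k-\alpha^*)_+.\tag{1.2}$$

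We always assume $0\le\alpha_k\le\bar\alpha<1$. We prove the following for both stepsize rules of [10].

(i) The iterates converge weakly if $\{\varepsilon_k\}$ satisfies condition (H) of Definition 2.1. The sequence $\{\alpha_k\}$ need not be monotone.

(ii) If all $\alpha_k\ge\alpha^*$ and (H) fails, the iterates are unbounded on some admissible problem in $\ell^2$.

(iii) For nonincreasing inertia, the answer to the question is therefore $\sum\varepsilon_k^2<\infty$. For sparsely placed excesses, the exponent can be $3$ instead.

The proofs rest on one balance. An orbit moving at speed $s_k$ gains energy of order $\varepsilon_ks_k^2$. It pays $(s_{k+1}-s_k)^2$ for changing speed, and $s_k^4$ for turning enough to stay bounded. Condition (H) says that a finite cost cannot produce an infinite gain.

Section 2 studies condition (H). Section 3 proves the convergence theorem and its converse, and Sect. 4 applies them to concrete parameters.

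## 2 Preliminaries

An *interval* is a nonempty finite set of consecutive nonnegative integers. In this section $\{\varepsilon_k\}$ is any sequence in $[0,1]$.

**Definition 2.1** An interval $I$ is *heavy* if $\sum_{k\in I}\varepsilon_k\ge1/|I|$. The sequence satisfies condition (H) if

$$\sum_j|I_j|^{-3}<\infty\quad\text{for every family of pairwise disjoint heavy intervals } I_j.\tag{H}$$

Let $h(N)$ be the supremum of these sums over finite families contained in $[N,\infty)$.

Cutting the line into intervals on which length times mass is constant is a device from the theory of Schrödinger operators; see Weidl [14]. We combine it with a Landau-type interpolation estimate.

**Lemma 2.2** *Suppose that* (H) *holds.*

(i) *We have $h(N)\to0$ and $\varepsilon_k\to0$.*

(ii) *For every $N$, there are consecutive intervals $J_1,J_2,\dots$ starting at $N$ that cover all $k\ge N$ with $\varepsilon_k>0$. Their masses $S_i=\sum_{k\in J_i}\varepsilon_k$ satisfy $S_i\ge1/|J_i|$ and $\sum_iS_i^3\le64h(N)$.*

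(iii) *If $h(N)\le1$, then every sequence $\{x_k\}\subset\mathcal H$, with $y_k=x_k-x_{k-1}$, satisfies*

$$\sum_{k\ge N}\varepsilon_k\|y_k\|^2\le512\,h(N)^{1/3}\Big(\sup_{k\ge N-1}\|x_k\|^2+\sum_{k>N}\|y_k-y_{k-1}\|^2\Big).$$

*Proof* (i) The function $h$ is nonincreasing. If its limit were positive, we could join infinitely many finite families and violate (H). If $\varepsilon_k>0$, the interval of length $\lceil1/\varepsilon_k\rceil$ starting at $k$ is heavy, so $\varepsilon_k^3\le8h(k)$.

(ii) Choose successively the shortest heavy interval starting at the first unused index. If there is none, all remaining $\varepsilon_k$ vanish. It suffices to show that each chosen interval $J$, of mass $S$, contains a heavy interval of length at most $4/S$.

If $|J|\le4/S$, take $J$ itself. Otherwise $|J|\ge2$, and minimality shows that the last index $t$ of $J$ satisfies
$$S-\varepsilon_t<\frac1{|J|-1}\le\frac2{|J|}<\frac S2.$$
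Thus $S/2<\varepsilon_t\le1$, and the last $\lceil2/S\rceil\le4/S$ indices of $J$ form a heavy interval.

(iii) If $h(N)=0$, the left side vanishes. Otherwise put $\eta=h(N)^{1/3}$ and $M=\sup_{k\ge N-1}\|x_k\|$. Take an interval $J$ from (ii), of mass $S$, and let $\Sigma_J$ be the sum of $\|y_l-y_{l-1}\|^2$ over $l-1,l\in J$.

Each $k\in J$ lies in a subinterval of length $L=\lceil\eta/S\rceil\le|J|$. On it, the mean of $y_l$ has norm at most $2M/L$, and $\|y_k-y_l\|^2\le(L-1)\Sigma_J$. Hence
$$\sum_{k\in J}\varepsilon_k\|y_k\|^2\le S\Big(\frac{8M^2}{L^2}+2(L-1)\Sigma_J\Big)\le\frac{8M^2S^3}{\eta^2}+2\eta\Sigma_J.$$
Sum over $J$ and use (ii). □

**Lemma 2.3** *If $\sum\varepsilon_k^2<\infty$, then* (H) *holds. The converse is true for nonincreasing sequences.*

*Proof* By the Cauchy–Schwarz inequality, a heavy interval has $|I|^{-3}\le\sum_{k\in I}\varepsilon_k^2$. Conversely, take the intervals of Lemma 2.2(ii) with $h(N)<\infty$. On $J_{i+1}$, monotonicity gives $\varepsilon_k\le S_i/|J_i|\le S_i^2$. Therefore $\sum_{k\in J_{i+1}}\varepsilon_k^2\le S_i^2S_{i+1}\le S_i^3+S_{i+1}^3$. □

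**Lemma 2.4** *If* (H) *fails, then for every $\eta>0$ there are numbers $x_k>0$ with*

$$\Big|\frac{x_{k+1}}{x_k}-1\Big|\le\eta,\qquad\sum_k\big[x_k^4+(x_{k+1}-x_k)^2\big]<\infty,\qquad\sum_k\varepsilon_kx_k^2=\infty.$$

*Proof* Take disjoint heavy intervals $I_j$ whose lengths satisfy $\sum L_j^{-3}=\infty$. Put $t_j=(1+\sum_{i\le j}L_i^{-3})^{-1/2}$. The Abel–Dini theorem gives $\sum t_j^2L_j^{-3}=\infty$ and $\sum t_j^3L_j^{-3}<\infty$. On $\mathbb Z$, define
$$f_j(k)=\frac{t_j}{L_j}\Big(1-\frac{t_j\operatorname{dist}(k,I_j)}{L_j}\Big)_+,\qquad f=\sup_jf_j.$$
Then $\sum_kf_j(k)^4\le3t_j^3L_j^{-3}$ and $\sum_k(f_j(k+1)-f_j(k))^2\le2t_j^3L_j^{-3}$. So $f\in\ell^4$ and its differences are in $\ell^2$. Heaviness gives $\sum_k\varepsilon_kf(k)^2\ge\sum_jt_j^2L_j^{-3}=\infty$.

Set $x_k=\sum_{l\in\mathbb Z}(1+\eta)^{-|l|}f(k-l)\ge f(k)$. This convolution preserves both summability properties and satisfies the ratio bound. □

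**Lemma 2.5** ([8]) *Let $S\subset\mathcal H$ be nonempty. Suppose that $\lim\|u_k-u\|$ exists for each $u\in S$ and that all weak cluster points of $\{u_k\}$ lie in $S$. Then $\{u_k\}$ converges weakly to a point of $S$.*

## 3 Main results

The following scheme is Algorithm 2 of [10], with the stepsize written as $\lambda_k$. The choice $p_k\equiv0$ gives Algorithm 1 of [10].

---

**Algorithm 1** Inertial Popov subgradient extragradient method

**STEP 0:** Fix $\lambda_0=\lambda_1>0$, $\mu\in(0,2/3)$, summable $p_k\ge0$, and $u_{-1},u_0,v_0\in\mathcal H$. Write $w_k=u_k+\alpha_k(u_k-u_{k-1})$. Let $u_1$ minimize $\lambda_0\mathcal F(v_0,\cdot)+\frac12\|w_0-\cdot\|^2$ over $\mathcal K$. Repeat the next steps for $k\ge1$.

**STEP 1:** Set $v_k=\arg\min_{y\in\mathcal K}\{\lambda_k\mathcal F(v_{k-1},y)+\frac12\|w_k-y\|^2\}$.

**STEP 2:** Take $\zeta_k\in\partial_2\mathcal F(v_{k-1},v_k)$ such that $w_k-\lambda_k\zeta_k-v_k$ lies in the normal cone $N_{\mathcal K}(v_k)$. Set
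$$\mathcal H_k=\{y:\langle w_k-\lambda_k\zeta_k-v_k,y-v_k\rangle\le0\},$$
$$u_{k+1}=\arg\min_{y\in\mathcal H_k}\{\lambda_k\mathcal F(v_k,y)+\tfrac12\|w_k-y\|^2\}.$$

**STEP 3:** Put $\Delta_k=\mathcal F(v_{k-1},u_{k+1})-\mathcal F(v_{k-1},v_k)-\mathcal F(v_k,u_{k+1})$ and
$$\lambda_{k+1}=\min\Big\{\lambda_k+p_k,\ \frac{\mu\big(\frac12\|v_k-v_{k-1}\|^2+\|u_{k+1}-v_k\|^2\big)}{2\Delta_k}\Big\}.\tag{3.1}$$
The quotient is read as $+\infty$ when $\Delta_k\le0$.

---

We use the notation
$$d_k=u_k-u_{k-1},\qquad q_k=v_k-v_{k-1},\qquad e_k=u_{k+1}-v_k,$$
so that $d_{k+1}=q_k+e_k-e_{k-1}$. We also use the tail weights of Attouch and Cabot [2], in the form
$$\beta_k=\sum_{j\ge k}\alpha_k\cdots\alpha_j,\qquad z_k=u_k+\beta_kd_k,\qquad\beta=\frac{\alpha^*}{1-\alpha^*}=\frac12-r.$$
The $\beta_k$ are bounded and satisfy $\beta_k=\alpha_k(1+\beta_{k+1})$. Consequently,

$$z_{k+1}-z_k=(1+\beta_{k+1})(u_{k+1}-w_k),\tag{3.2}$$

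$$\beta_k-\beta=\sum_{j\ge0}(\alpha^*)^j(\alpha_{k+j}-\alpha^*)(1+\beta_{k+j+1}).\tag{3.3}$$

**Lemma 3.1** *On an admissible problem, $\inf\lambda_k>0$. There are $r_k\ge r$ with $\sum(r_k^2-r^2)<\infty$ such that, for all large $k$ and all $y\in\mathcal K$,*

$$\|e_k\|\le r_k\|q_k\|,\qquad\langle u_{k+1}-w_k,v_k-y\rangle\le\lambda_k\mathcal F(v_k,y)+r_k^2\|q_k\|^2-\|e_k\|^2.\tag{3.4}$$

*Proof* If the numerator in (3.1) vanishes, so does $\Delta_k$. Hence all $\lambda_k>0$. For $k\ge2$, condition ($\mathcal F$3) bounds the quotient below by $\mu/(2\max\{2c_1,c_2\})$, so $\inf\lambda_k>0$. Since $\lambda_{k+1}\le\lambda_k+p_k$, the stepsizes have bounded variation. Thus $\mu_k=\mu\max\{1,\lambda_k/\lambda_{k+1}\}$ satisfies $\sum(\mu_k-\mu)<\infty$. For large $k$, put $r_k^2=\mu_k/(4-2\mu_k)$.

The optimality of $u_{k+1}$ on $\mathcal H_k\supset\mathcal K$ gives
$$\lambda_k[\mathcal F(v_k,y)-\mathcal F(v_k,u_{k+1})]\ge\langle w_k-u_{k+1},y-u_{k+1}\rangle.$$
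The subgradient inequality and $u_{k+1}\in\mathcal H_k$ give
$$\lambda_k[\mathcal F(v_{k-1},u_{k+1})-\mathcal F(v_{k-1},v_k)]\ge\lambda_k\langle\zeta_k,e_k\rangle\ge\langle w_k-v_k,e_k\rangle.$$
By (3.1), $\lambda_k\Delta_k\le\frac{\mu_k}4\|q_k\|^2+\frac{\mu_k}2\|e_k\|^2$. Adding the two inequalities therefore yields
$$\langle u_{k+1}-w_k,v_k-y\rangle\le\lambda_k\mathcal F(v_k,y)+\Big(1-\frac{\mu_k}2\Big)\big(r_k^2\|q_k\|^2-\|e_k\|^2\big).$$
Taking $y=v_k$ shows that the last bracket is nonnegative, and (3.4) follows. □

**Lemma 3.2** *Let $T_{a,b}(x,y)=-(1-r)\|y\|^2+2b\langle x,y\rangle+r\|(1+a)x-by\|^2$. There are $m,c,C>0$ such that, for $0\le a,b\le\sup_k\beta_k$,*

$$T_{a,b}(x,y)\le m(\|x\|^2-\|y\|^2)-c\|x-y\|^2+C\big[(a-\beta)_++(b-\beta)_+\big](\|x\|^2+\|y\|^2).$$

*Proof* The coefficients of $T_{a,b}$ are locally Lipschitz in $(a,b)$, so it suffices to treat $a,b\in[0,\beta]$. Put $\gamma=\beta(1-r(1+\beta))>\beta/2$ and $m=\gamma+r(1+\beta)^2$. Using $2\beta+2r=1$, we find that $m(\|x\|^2-\|y\|^2)-T_{a,b}(x,y)$ equals
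$$\big[\gamma+r(1+\beta)^2-r(1+a)^2\big]\|x\|^2-2b\big(1-r(1+a)\big)\langle x,y\rangle+\big[\gamma+r(\beta^2-b^2)\big]\|y\|^2.$$
This is concave in $(a,b)$, so we need only check the corners of $[0,\beta]^2$. At $(\beta,\beta)$ it equals $\gamma\|x-y\|^2$. For $b=0$ it is diagonal and positive definite. At $(0,\beta)$ its diagonal is positive and its determinant is $r\beta[\gamma(2-\beta)-r\beta^3]>0$. □

We can now prove the convergence theorem.

**Theorem 3.3** *Let $0\le\alpha_k\le\bar\alpha<1$, and let $\varepsilon_k=(\alpha_k-\alpha^*)_+$ satisfy* (H). *On every admissible problem, the sequences $\{u_k\}$ and $\{v_k\}$ of Algorithm 1 converge weakly to the same solution. Moreover, $\sum\|u_{k+1}-u_k\|^4<\infty$.*

*Proof* Fix a solution and translate it to the origin. Then $\mathcal F(v_k,0)\le0$ by ($\mathcal F$2). Lemma 2.2(i) and (3.3) give $\limsup\beta_k\le\beta$, and $2r(1+\beta)<1$. Fix $\bar r\in(r,1/2)$. We consider only $N\ge3$ so large that $h(N-1)\le1$ and, for $k\ge N$, (3.4) holds with $r_k\le\bar r$ and $2(1+\beta_{k+1})\le1/r$. By (3.2) and (3.4),

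$$\|e_k\|\le r_k\|q_k\|,\qquad2\langle z_{k+1}-z_k,v_k\rangle\le\frac1r\big(r_k^2\|q_k\|^2-\|e_k\|^2\big)\qquad(k\ge N).\tag{3.5}$$

*Step 1: a stopped orbit.* Fix $n>N$ and redefine $u_{k+1}=v_k=w_k$ for $k>n$. The inequalities (3.5) remain true. Now $z_k=z_{n+1}$ for $k>n$, and $d_k,q_k,e_k$ tend to zero geometrically. For this stopped orbit put
$$M=\sup_{k\ge N-1}\|v_k\|,\qquad\Sigma=\sum_{k>N}\|q_k-q_{k-1}\|^2,\qquad\Theta_N=\sum_{k=N-2}^{N+1}(\|q_k\|^2+\|e_k\|^2).$$
The number $\Theta_N$ does not depend on $n$. The constants $c,C$ below depend on neither $N$ nor $n$.

Let $Y_k=\|z_k\|^2-\|z_k-v_{k-1}\|^2$. Direct expansion gives
$$Y_{k+1}-Y_k=2\langle z_{k+1}-z_k,v_k\rangle+2\langle z_k-v_{k-1},q_k\rangle-\|q_k\|^2,$$
$$z_k-v_{k-1}=\beta_kq_{k-1}+(1+\beta_k)e_{k-1}-\beta_ke_{k-2}.$$
Insert (3.5) and sum over $k\ge N$. For each $k\ge N$, the terms containing $e_k$ are
$$2\langle e_k,(1+\beta_{k+1})q_{k+1}-\beta_{k+2}q_{k+2}\rangle-\frac1r\|e_k\|^2\le r\|(1+\beta_{k+1})q_{k+1}-\beta_{k+2}q_{k+2}\|^2.$$
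Since $Y_N\le\|z_N\|^2$ and $Y_k\to\|z_{n+1}\|^2$, we obtain
$$\|z_{n+1}\|^2\le\|z_N\|^2+C\Theta_N+\frac{4M^2}r\sum_{k\ge N}(r_k^2-r^2)+\sum_{k>N}T_{\beta_{k-1},\beta_k}(q_{k-1},q_k).$$

Apply Lemma 3.2. By (3.3), its error terms add up to at most
$$C\sum_{j\ge-1}(\alpha^*)^j\sum_{k\ge N}\varepsilon_{k+j}\|q_k\|^2.$$
Lemma 2.2(iii), applied to each shift, bounds this by $Ch(N-1)^{1/3}(M^2+\Sigma)$. Hence

$$\|z_{n+1}\|^2+c\Sigma\le\|z_N\|^2+C\Theta_N+\eta_N(M^2+\Sigma),\tag{3.6}$$

where $\eta_N\to0$ does not depend on $n$.

*Step 2: boundedness.* Let $Z_n=\max_{N\le k\le n+1}\|z_k\|$. Each $u_k$ is a convex combination of $z_k$ and $u_{k-1}$. Also, $\|v_k\|\le\|u_{k+1}\|+2\bar rM$ for $k\ge N$. As $2\bar r<1$, it follows that

$$M\le C(Z_n+\|u_{N-1}\|+\|v_{N-1}\|).\tag{3.7}$$

For one sufficiently large $N$, (3.6) now gives
$$\|z_{n+1}\|^2+\frac c2\Sigma\le C_N+\frac12Z_n^2\qquad(n>N),$$
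with $C_N$ independent of $n$. So the original sequences $\{z_k\}$, $\{u_k\}$, $\{v_k\}$ are bounded, and $\sum\|q_k-q_{k-1}\|^2<\infty$.

The mean of $L$ consecutive vectors $q_k$ has norm at most $2\sup_j\|v_j\|/L$. Since $q_k-q_{k-1}\to0$, the same bound holds for $\limsup\|q_k\|$, for every $L$. Thus $q_k\to0$, and then $e_k\to0$ and $d_k\to0$.

*Step 3: convergence.* We now have $\Theta_N\to0$, and (3.7) bounds $M$ uniformly in $N$ and $n$. By (3.6),
$$\limsup_n\|z_n\|^2\le\|z_N\|^2+o(1)\qquad(N\to\infty).$$
Hence $\lim\|z_k\|=\lim\|u_k\|$ exists. The solution placed at the origin was arbitrary.

By (3.4), $\liminf\mathcal F(v_k,y)\ge0$ for every $y\in\mathcal K$. Condition ($\mathcal F$4) then shows that all weak cluster points of $\{v_k\}$ are solutions. Since $u_k-v_k\to0$, Lemma 2.5 gives weak convergence.

Finally, Lemmas 2.2(iii) and 2.3 give $\sum f_k\|q_k\|^2<\infty$ for every square-summable sequence $\{f_k\}\subset[0,1]$. By duality, $\sum\|q_k\|^4<\infty$. The same then holds for $e_k$ and $d_k$. □

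For the converse, we first construct an escaping orbit and then fit a bifunction to it. Rotations are the usual source of divergence examples, as in [13]. Here the rotation speed must follow an irregular schedule while being a Lipschitz function of position. We arrange this by using infinitely many frequencies, which keep the points of the orbit apart.

**Lemma 3.4** *Let $\alpha^*\le\alpha_k\le\bar\alpha<1$, and suppose that* (H) *fails. There are a compact injective skew-adjoint operator $J$ on $\ell^2$, vectors $u_k$ $(k\ge-1)$ and $v_k\ne0$ $(k\ge0)$, and positive numbers $a_k,b_k,s_k,c,C$ with the following properties. Writing $\xi_k=Jv_k$, for every $k\ge0$:*

(i) *$u_{k+1}=w_k+b_k\xi_k$ and $v_{k+1}=w_{k+1}+a_{k+1}\xi_k$, with $a_{k+1}<b_k\le Cs_k$ and $s_k\le1$;*

(ii) *$0<\|e_{k+1}\|\le r\|q_{k+1}\|$;*

(iii) *$\langle\xi_k,u_{k+1}\rangle<\frac34s_k\|\xi_k\|^2<\min\{\langle\xi_k,v_{k+1}\rangle,\langle\xi_k,u_{k+2}\rangle\}$;*

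(iv) *$\|\xi_j-\xi_k\|\ge cs_k\|\xi_k\|$ for all $j\ne k$.*

*In addition, $\|u_k\|\to\infty$ and $\|\xi_k\|\to\infty$.*

*Proof* *Step 1: coefficients.* Consider positive numbers $s_k$, with $s_{-2}=s_{-1}=s_0$, such that

$$Ls_k\le\eta,\qquad|s_k/s_{k-1}-1|\le\eta.\tag{3.8}$$

The number $L\ge1$ will be fixed in Step 2. In Steps 1 and 2, the small number $\eta$ and all implied constants depend only on $r$ and $\bar\alpha$. For small $\eta$,

$$\sum_{j\le k}\bar\alpha^{\,k-j}s_j^l\le Cs_k^l\qquad(l=1,2,3).\tag{3.9}$$

Define
$$E_k=rs_k(1-Ls_k^2),\qquad D^*_{k+1}=s_k+E_k-E_{k-1},\qquad b_k=D^*_{k+1}-\alpha^*D_k^*,\qquad a_k=b_k-E_k,$$
$$D_0=D_0^*,\qquad D_{k+1}=\alpha_kD_k+b_k,\qquad Q_k=D_{k+1}-E_k+E_{k-1}.$$
Up to errors $O(\eta)$, the ratios of $E_k,D_k^*,b_k,a_k$ to $s_k$ are $r$, $1$, $1-\alpha^*$ and $1-\alpha^*-r>0$. Hence $0<a_{k+1}<b_k\le Cs_k$. From $\alpha_k\ge\alpha^*$ and (3.9), we get $D_k^*\le D_k\le Cs_k$ and $s_k\le Q_k\le Cs_k$.

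Put
$$R_k=2E_k+2\beta D^*_{k+1}-(1+\beta)b_k,$$
$$\Gamma_k=(1+\beta_{k+1})b_k\big[2E_k+2\beta_{k+1}D_{k+1}-(1+\beta_{k+1})b_k\big].$$
Because $2r+2\beta=1=(1+\beta)(1-\alpha^*)$, the number $R_k$ is a fixed linear combination of $s_k-s_{k-1}$ and $s_{k-1}-s_{k-2}$, plus $O(Ls_k^3)$. So $R_k=O(\eta s_k)$ and, for some constants $A,B$,

$$b_kR_k=A(s_k^2-s_{k-1}^2)+B(s_{k-1}^2-s_{k-2}^2)+O\big((s_k-s_{k-1})^2+(s_{k-1}-s_{k-2})^2+Ls_k^4\big).\tag{3.10}$$

The difference $g_k=\Gamma_k-(1+\beta)b_kR_k$ equals
$$(\beta_{k+1}-\beta)b_k\big[R_k+(1+\beta_{k+1})(2D^*_{k+1}-b_k)\big]+2\beta_{k+1}(1+\beta_{k+1})b_k(D_{k+1}-D^*_{k+1}).$$
The square bracket is at least $s_k/2$, and $\beta_{k+1}-\beta\ge\varepsilon_{k+1}$ by (3.3). Therefore

$$c\,\varepsilon_{k+1}s_k^2\le g_k\le Cs_k^2.\tag{3.11}$$

*Step 2: one frequency.* For complex $\omega$ with $|\omega|\le2$, start from
$$v_0=1,\qquad u_1=1+i\omega E_0,\qquad u_0=u_1-i\omega D_1,\qquad u_{-1}=u_0-i\omega D_0.$$
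For $k\ge1$, set
$$v_k=w_k+i\omega a_kv_{k-1},\qquad u_{k+1}=w_k+i\omega b_kv_k.$$
The second formula also holds for $k=0$. Write
$$\hat d_k=\frac{d_k}{v_{k-1}},\qquad\hat q_k=\frac{q_k}{v_{k-1}},\qquad\hat e_k=\frac{e_k}{v_k},\qquad\tau_k=\frac{\hat q_k}{1+\hat q_k},\qquad\sigma_k=|\omega|s_k.$$
Then $\hat d_1=i\omega D_1$, $\hat e_0=i\omega E_0$, and for $k\ge1$,

$$\begin{aligned}\hat q_k-i\omega Q_k&=(\hat e_{k-1}-i\omega E_{k-1})+\alpha_k(\hat d_k-i\omega D_k),\\ \hat d_{k+1}-i\omega D_{k+1}&=\alpha_k(\hat d_k-i\omega D_k)-\alpha_k\hat d_k\tau_k,\\ \hat e_k-i\omega E_k&=i\omega a_k\tau_k.\end{aligned}\tag{3.12}$$

We claim that $v_k\ne0$ and that the three left sides are $O(\sigma_k^2)$. Suppose that $|\hat d_j-i\omega D_j|$ and $|\hat e_{j-1}-i\omega E_{j-1}|$ are at most $\sigma_j$ for $j\le k$. Then $\hat d_j,\hat q_j,\tau_j$ are $O(\sigma_j)$, and $v_j=(1+\hat q_j)v_{j-1}\ne0$. By (3.9) and (3.12), the next two errors are at most $C\sigma_{k+1}^2\le\sigma_{k+1}$. This closes the induction.

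Now let $0<\omega\le1$. Each of $\hat d_k$, $\tau_k$ and $i\omega a_k$ has modulus $O(\sigma_k)$ and real part $O(\sigma_k^2)$. A product of two of them thus has imaginary part $O(\sigma_k^3)$. By (3.9), *the left sides of* (3.12) *have imaginary parts* $O(\sigma_k^3)$. Consequently,

$$0<\frac{|e_k|}{|q_k|}=\frac{|\hat e_k||1+\hat q_k|}{|\hat q_k|}\le\frac{E_k}{Q_k}(1+Cs_k^2)\le r(1-Ls_k^2)(1+Cs_k^2)\le r,\tag{3.13}$$

once we fix $L\ge C$.

By (3.2), the numbers
$$\frac{z_{k+1}}{v_k}=1+\hat e_k+\beta_{k+1}\hat d_{k+1},\qquad\frac{z_k}{v_k}=\frac{z_{k+1}}{v_k}-i\omega(1+\beta_{k+1})b_k$$
have the same real part, which is $1+O(\sigma_k^2)$. The first has imaginary part $\omega(E_k+\beta_{k+1}D_{k+1})+O(\sigma_k^3)$. Hence

$$\log|z_{k+1}/z_k|^2=\omega^2\Gamma_k+O(s_k^4).\tag{3.14}$$

*Step 3: choice of the speeds.* Take $\{x_k\}$ from Lemma 2.4 with $\eta/2$ in place of $\eta$. Since $g_k$ involves only $s_0,\dots,s_k$, we may define recursively
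$$s_k=\delta x_k\exp(-4G_{k-1}),\qquad G_k=\frac12\sum_{j=0}^kg_j,\qquad G_{-1}=0.$$
We have $s_{k+1}/s_k=(x_{k+1}/x_k)\exp(-2g_k)$. For small $\delta>0$, induction with (3.11) therefore verifies (3.8).

The sequence $\{G_k\}$ is nondecreasing. If it were bounded, (3.11) would give $\sum\varepsilon_kx_k^2<\infty$. Hence $G_k\to\infty$.

The factor $\exp(-4G_{k-1})$ has bounded variation, so $\sum[s_k^4+(s_{k+1}-s_k)^2]<\infty$. Summing (3.14) and using (3.10), we find $\Lambda\ge1$ such that

$$\Lambda^{-1}\exp(\omega^2G_k)\le|v_k(\omega)|\le\Lambda\exp(\omega^2G_k)\qquad(0<\omega\le1,\ k\ge0).\tag{3.15}$$

*Step 4: the space.* For $m\ge0$, let $\nu_m$ be the uniform probability measure on a finite equally spaced grid in $U_m=(2^{-m-1},2^{-m}]$. The grids will be chosen in Step 5. From now on, constants may depend on $\{s_k\}$ and $\Lambda$, but not on the indices or the grids.

Put $\nu=\sum_m4^{-m}\nu_m$. With the inner product $\operatorname{Re}\int\bar xy\,d\nu$, the space $L^2(\nu;\mathbb C)$ is isometric to real $\ell^2$. The operator $(Jx)(\omega)=i\omega x(\omega)$ is injective and skew-adjoint. It is compact because the atoms of $\nu$ accumulate only at $0$.

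Regard $u_k$ and $v_k$ as elements of this space. Property (i) holds by construction, and (ii) follows from (3.13). For (iii), note that
$$\langle\xi_k,y\rangle=\int\omega|v_k|^2\operatorname{Im}(y/v_k)\,d\nu.$$
For $y=u_{k+1},v_{k+1},u_{k+2}$, the number $\omega^{-1}\operatorname{Im}(y/v_k)$ equals $E_k$, $Q_{k+1}$ and $Q_{k+1}+E_{k+1}$, respectively, up to the $O(s_k^2)$ errors of Step 2. Since $E_k\le s_k/2$ and $Q_{k+1}\ge(1-\eta)s_k$, this proves (iii).

By (3.15), $|v_k(\omega')|\le\Lambda^2|v_k(\omega)|$ whenever $\omega'\le\omega$. Therefore

$$\frac14\int|v_k|^2d\nu_0\le\|\xi_k\|^2\le C\int|v_k|^2d\nu_0.\tag{3.16}$$

Together with (3.15) and $|u_{k+1}|\ge|v_k|/2$, this shows that $\|\xi_k\|\to\infty$ and $\|u_k\|\to\infty$.

*Step 5: separation.* Fix $j\ne k$. Summing over $\min\{j,k\}<l\le\max\{j,k\}$, put
$$\phi=\sum_lQ_l\ge\frac{s_k}2,\qquad\Phi(\omega)=\sum_l\operatorname{Im}\log(1+\hat q_l(\omega)).$$
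Then $|v_j-v_k|\ge|v_k||\sin\Phi|$. On the disc $|\omega|<2$, the function $\log(1+\hat q_l)-i\omega Q_l$ is holomorphic and $O(s_l^2)$, by Step 2. Cauchy's estimate gives $\phi/2\le\Phi'\le2\phi$ on $[0,1]$. Also, $\Phi(0)=0$. We distinguish three cases.

(a) Suppose that $\phi\le1/2$. Then $\sin\Phi\ge\phi/8\ge s_k/16$ on $U_0$, and (iv) follows from (3.16).

(b) Suppose that $|v_j|\ge2|v_k|$ throughout $U_0$. Then (iv) again follows from (3.16). For each $k$, (3.15) puts all but finitely many $j$ in this case.

(c) For each $m$, only finitely many of the remaining pairs $(j,k)$ have $\lfloor G_k\rfloor=m$. The integral of $\sin^2$ over any real interval of length $t$ is at least $c\min\{t,t^3\}$. Since $\phi>1/2$, a change of variables shows that the mean of $\sin^2\Phi$ over $U_m$ is at least $c4^{-m}$.

Choose the $m$th grid so fine that, for all these pairs, $\int\sin^2\Phi\,d\nu_m$ is at least half of that mean. Since $|v_k|\ge\Lambda^{-1}$, we get
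$$\|\xi_j-\xi_k\|\ge c8^{-m}\ge c\exp(-3G_k).$$
On the other hand, $s_k\le C\exp(-4G_k)$ and $\|\xi_k\|\le C\exp(G_k)$. This proves (iv). □

**Theorem 3.5** *Let $\alpha^*\le\alpha_k\le\bar\alpha<1$, and suppose that $\varepsilon_k=\alpha_k-\alpha^*$ violates* (H). *For every $\lambda_0>0$ and every summable $p_k\ge0$, there are an admissible problem with $\mathcal K=\mathcal H=\ell^2$ and initial points for which Algorithm 1 gives $\|u_k\|\to\infty$. The problem has the unique solution $0$.*

*Proof* Take the objects of Lemma 3.4, with $c\le1$. Set $\lambda_1=\lambda_0$, and define $\lambda_{k+1}$ by (3.1) with $\|e_k\|^2/\lambda_k$ in place of $\Delta_k$. Since $\frac\mu2\big(\frac1{2r^2}+1\big)=1$, property (ii) shows that $\{\lambda_k\}$ is nondecreasing. Put
$$\kappa_k=\frac{b_k}{\lambda_k}-\frac{a_{k+1}}{\lambda_{k+1}}\in\Big(0,\frac{b_k}{\lambda_k}\Big),\qquad\ell_k=\frac34s_k\|\xi_k\|^2,\qquad\rho_k=\frac c3s_k\|\xi_k\|.$$
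Let $\chi_k(\xi)=(1-\|\xi-\xi_k\|/\rho_k)_+$. By (iv), these functions have disjoint supports. Every bounded set meets only finitely many of them, and the set $X=\{\xi_k:k\ge0\}$ is closed. Hence
$$\psi(\xi)=\sum_k\frac{b_k}{\lambda_k}\chi_k(\xi)+\frac{\min\{1,\operatorname{dist}(\xi,X)\}}{1+\|\xi\|}$$
is continuous, and $\psi>\sum_k\kappa_k\chi_k$ everywhere. Define

$$\mathcal F(x,y)=-\psi(Jx)\langle Jx,y\rangle+\sum_k\kappa_k\chi_k(Jx)\big(\langle Jx,y\rangle-\ell_k\big)_+.\tag{3.17}$$

*Admissibility.* For fixed $x$, (3.17) is a convex, strictly decreasing function of $\langle Jx,y\rangle$ that vanishes at zero. This gives ($\mathcal F$5) and shows that $\mathcal F(x,y)$ has the sign of $-\langle Jx,y\rangle$. Since $J$ is skew-adjoint and injective, we get $\mathcal F(x,x)=0$, condition ($\mathcal F$2), and $\mathrm{Sol}(\mathcal F,\mathcal K)=\{0\}$. Compactness of $J$ gives ($\mathcal F$4).

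For ($\mathcal F$3), write $\mathcal F(x,y)=\langle V(x),y-x\rangle+W(x,y)$, where $V(x)=-\psi(Jx)Jx$ and $W$ is the sum in (3.17). The map $\xi\mapsto(b_k/\lambda_k)\chi_k(\xi)\xi$ has Lipschitz constant at most $(b_k/\lambda_k)(2+\|\xi_k\|/\rho_k)\le C$, and these maps have disjoint supports. The remaining part of $\psi(\xi)\xi$ is a product of bounded Lipschitz maps. So $V$ is Lipschitz.

Next, $(t-\ell)_+\le t^2/(4\ell)$, and $\|Jx\|\le2\|\xi_k\|$ whenever $\chi_k(Jx)>0$. Since $\langle Jx,y\rangle=\langle Jx,y-x\rangle$ and $\kappa_k\le Cs_k$, we obtain $0\le W(x,y)\le C\|y-x\|^2$. Therefore
$$\mathcal F(x,z)-\mathcal F(x,y)-\mathcal F(y,z)\le\langle V(x)-V(y),z-y\rangle+C\|z-x\|^2,$$
which implies ($\mathcal F$3).

*The iterates.* By (iii), $\mathcal F(v_k,\cdot)$ has gradient $-(b_k/\lambda_k)\xi_k$ on an open half-space containing $v_k$ and $u_{k+1}$. It has gradient $-(a_{k+1}/\lambda_{k+1})\xi_k$ on an open half-space containing $v_{k+1}$ and $u_{k+2}$.

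As $\mathcal K=\mathcal H$, we have $\mathcal H_k=\mathcal H$. The equations in (i) are thus the optimality conditions of the strongly convex subproblems of Algorithm 1. Finally,
$$\lambda_k\Delta_k=\langle b_k\xi_k-a_k\xi_{k-1},e_k\rangle=\|e_k\|^2,$$
so the algorithm also produces the stepsizes defined above. By induction, it follows the orbit of Lemma 3.4. □

Fix $\mu$, $\lambda_0$ and $\{p_k\}$. Call $\{\alpha_k\}$ *safe* if Algorithm 1 converges weakly to a solution on every admissible problem, in every real Hilbert space and from all initial points.

**Corollary 3.6** *A sequence with $\alpha^*\le\alpha_k\le\bar\alpha<1$ is safe if and only if $\{\alpha_k-\alpha^*\}$ satisfies* (H).

*Proof* Combine Theorems 3.3 and 3.5. □

**Corollary 3.7** *A nonincreasing sequence $\{\alpha_k\}\subset[0,1)$ is safe if and only if*
$$\sum_k(\alpha_k-\alpha^*)_+^2<\infty.$$

*Proof* If the sum is finite, apply Lemma 2.3 and Theorem 3.3. If it is infinite, monotonicity forces $\alpha_k>\alpha^*$ for every $k$. Lemma 2.3 and Theorem 3.5 then apply. □

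## 4 Illustrations

**Example 4.1** Let $\alpha_k=\alpha^*+t(k+1)^{-\sigma}$, where $0<t<1-\alpha^*$ and $\sigma>0$. By Corollary 3.7, this sequence is safe exactly when $\sigma>1/2$. For $1/2<\sigma\le1$, convergence holds although the excess is not summable and every single value $\alpha_k$ would be unsafe as a constant factor.

**Example 4.2** Let $\alpha_{2^j}=\alpha^*+t_j$ with $0<t_j\le1/2$ for $j\ge1$, and let $\alpha_k=\alpha^*$ otherwise. This sequence is safe exactly when $\sum t_j^3<\infty$.

Indeed, a heavy interval containing just one of the indices $2^j$ has $|I|^{-3}\le t_j^3$. If it contains several and the largest is $2^j$, then $|I|\ge2^{j-1}$. This proves sufficiency. Conversely, for $t_j\ge2^{-j}$, the intervals of length $\lceil1/t_j\rceil$ starting at $2^j$ are heavy and disjoint. The other indices contribute a finite amount to $\sum t_j^3$.

In particular, the excesses $\frac12j^{-2/5}$ are safe when used at the iterations $2^j$, and unsafe when used consecutively.

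**Example 4.3** A constant factor $\alpha$ is safe exactly when $\alpha\le\alpha^*$, with the endpoint included. Table 1 evaluates (1.2) at the parameters of Experiments 1 and 3 in [10].

**Table 1** Critical inertia for $\theta=0.05$, rounded to three decimals

| $\varrho$ | 0.22 | 0.43 | 0.45 | 0.63 | 0.84 | 0.98 |
|---|---|---|---|---|---|---|
| $\alpha^*$ | 0.244 | 0.197 | 0.192 | 0.154 | 0.106 | 0.072 |

Experiment 3 uses $\varrho=0.45$ and $\alpha_k=0.18$. Condition (1.1) then requires $\alpha<0.131$, whereas Theorem 3.3 covers the value used. Experiment 1 uses $\alpha_k=0.21$, which is safe for $\varrho=0.22$ and for none of the other values in the table.

## 5 Conclusion

For both stepsize rules of [10], a nonincreasing inertial sequence in $[0,1)$ guarantees weak convergence exactly when its excess over $\alpha^*$ is square summable. For arbitrary sequences in $[\alpha^*,\bar\alpha]$, the exact condition is (H). For sequences that also take values below $\alpha^*$, we have proved only that (H) is sufficient. Our counterexample is infinite-dimensional, and we have not determined the exact condition in a fixed finite dimension.

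## References

1. Alvarez, F., Attouch, H.: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. **9**, 3–11 (2001)
2. Attouch, H., Cabot, A.: Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. Math. Program. **184**, 243–287 (2020)
3. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
4. Izuchukwu, C., Ogwo, G., Zinsou, B.: A new inertial condition on the subgradient extragradient method for solving pseudomonotone equilibrium problem. arXiv:2310.20368 (2023)
5. Lyashko, S.I., Semenov, V.V.: A new two-step proximal algorithm of solving the problem of equilibrium programming. In: Optimization and Its Applications in Control and Data Sciences, pp. 315–325. Springer (2016)
6. Malitsky, Y.V., Semenov, V.V.: An extragradient algorithm for monotone variational inequalities. Cybern. Syst. Anal. **50**, 271–277 (2014)
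7. Maulén, J.J., Fierro, I., Peypouquet, J.: Inertial Krasnoselskii–Mann iterations. arXiv:2210.03791 (2022)
8. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Am. Math. Soc. **73**, 591–597 (1967)
9. Popov, L.D.: A modification of the Arrow–Hurwicz method for search of saddle points. Math. Notes **28**, 845–848 (1980)
10. Rehman, H. ur, Kumam, P., Argyros, I.K., Kumam, W., Shutaywi, M.: The inertial iterative extragradient methods for solving pseudomonotone equilibrium programming in Hilbert spaces. J. Inequal. Appl. **2022**, 58 (2022)
11. Shehu, Y.: The sharp step-size constant for one-call reflection splittings on monotone inclusions. arXiv:2609.18373 (2026)
12. Shehu, Y., Iyiola, O.S., Thong, D.V., Van, N.T.C.: An inertial subgradient extragradient algorithm extended to pseudomonotone equilibrium problems. Math. Methods Oper. Res. **93**, 213–242 (2021)
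13. Soe, S., Tam, M.K., Vetrivel, V.: GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes. arXiv:2610.34975 (2026)
14. Weidl, T.: On the Lieb–Thirring constants $L_{\gamma,1}$ for $\gamma\ge1/2$. Commun. Math. Phys. **178**, 135–146 (1996)
15. Yang, J.: The iterative methods for solving pseudomontone equilibrium problems. J. Sci. Comput. **84**, 50 (2020)
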